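# A SHORT PROOF OF THE COMPLEXITY BOUND FOR CUBIC REGULARIZATION WITH ITERATIVE SOLVERS AND EARLY STOPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianconcini, Liuzzi, Morini and Sciandrone showed that their matrix-free variant of Adaptive Regularization with Cubics (ARC) finds a point with gradient norm at most $\epsilon$ within $\mathcal O(\epsilon^{-3/2})$ iterations. We give a short, self-contained proof under the same assumptions: objective values bounded below, a Lipschitz gradient, a Hessian that is Lipschitz and accurately approximated along the steps, and regularization parameters bounded away from zero. An identity between the model values at $0$, $p$ and $\pm p/2$ replaces the optimality conditions of the subproblem. It leads directly to the fact that an accepted step with small predicted reduction ends the run. The bound is explicit and includes the rejected steps.

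**Keywords** Unconstrained optimization, cubic regularization, worst-case complexity, early stopping.

## 1. Introduction

Cubic regularization is a well-established way of globalizing Newton's method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

with $f$ smooth and possibly nonconvex [4, 11, 12, 13]. When $f$ is bounded below and has a Lipschitz Hessian, it reaches a gradient norm of at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations. Nesterov and Polyak [12] proved this for exact minimizers of the cubic model. Cartis, Gould and Toint [4, 5] extended the bound to the ARC framework, which admits approximate Hessians and minimization over subspaces. Concise analyses of related methods were later given in [1, 3, 8, 9].

Bianconcini, Liuzzi, Morini and Sciandrone [2] allow any iterative descent method to be applied to the model and to be stopped early. If the resulting step is acceptable but predicts too small a reduction, a safeguard procedure recomputes it. Their main result [2, Proposition 4.1] is that, under assumptions (i)–(v) of Section 4 and with objective values bounded below, the $\mathcal O(\epsilon^{-3/2})$ bound survives. Their proof checks that the safeguard enforces the optimality conditions required in [5], and then invokes a chain of results from that paper.

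Our purpose is to prove this theorem directly. Of the line minimization in the safeguard we use one consequence only: the step $p$ is no worse for the model than $p/2$ and $-p/2$. By a one-line identity, such a step is short whenever its predicted reduction is small, and an accepted short step ends the run. We therefore need neither the optimality conditions along the step nor a step-length inequality valid for long steps. Nothing beyond elementary calculus is quoted.

Section 2 recalls the algorithm and Section 3 treats the safeguard. The complexity bound is proved in Section 4. Section 5 compares the proof with earlier ones and identifies the ideas taken from them.

**Notations.** We write $g$ and $H$ for the gradient and Hessian of $f$, and $g_k=g(x_k)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. Results of [2] are numbered as in its technical report version.

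## 2. The ARC algorithm with iterative solvers

At the iterate $x_k$, a symmetric matrix $B_k$ and a scalar $\sigma_k>0$ define the model

$$m_k(p)=f(x_k)+g_k^Tp+\frac12p^TB_kp+\frac13\sigma_k\|p\|^3. \tag{2.1}$$

It is coercive and continuously differentiable, with

$$\nabla m_k(p)=g_k+B_kp+\sigma_k\|p\|p. \tag{2.2}$$

The predicted reduction and the acceptance ratio of a step $p$ are

$$\delta_k(p)=f(x_k)-m_k(p),\qquad \rho_k(p)=\frac{f(x_k)-f(x_k+p)}{\delta_k(p)}.$$

The following iteration is repeated as long as $\|g_k\|>\epsilon$.

> **Algorithm 2.1: one iteration of ARC with early stopping** [2, Algorithm 4.2]
>
> The parameters are $0<\eta_1\le\eta_2<1$, $1<\gamma_1\le\gamma_2$, $\alpha>0$ and $\epsilon>0$.
>
> 1. Apply an iterative method to $m_k$ to obtain $\tilde p_k$ with $\delta_k(\tilde p_k)>0$.
> 2. If $\rho_k(\tilde p_k)\ge\eta_1$ and $\delta_k(\tilde p_k)<\alpha\epsilon^{3/2}$, compute $p_k$ by Algorithm 3.1. Otherwise, either set $p_k=\tilde p_k$ or compute $p_k$ by Algorithm 3.1.
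> 3. If $\rho_k(p_k)\ge\eta_1$, *accept* the step: $x_{k+1}=x_k+p_k$. Otherwise *reject* it: $x_{k+1}=x_k$.
> 4. Choose
> $$\sigma_{k+1}\in\begin{cases}(0,\sigma_k] & \text{if } \rho_k(p_k)\ge\eta_2,\\ [\sigma_k,\gamma_1\sigma_k) & \text{if } \eta_1\le\rho_k(p_k)\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k] & \text{if } \rho_k(p_k)<\eta_1.\end{cases}$$

This description is slightly more permissive than the original. In [2], the method of Step 1 descends from the Cauchy point, the minimizer of $m_k$ along $-g_k$. It is interrupted by a residual test, by an iteration limit, or when sampled values of $f$ cease to decrease. Since $g_k\neq0$, each case gives $\delta_k(\tilde p_k)>0$. The free choice in Step 2 also covers the variant of [2, Section 3], which calls the safeguard at every iteration.

## 3. The safeguard step

The safeguard alternates a minimization on a line through the origin with a gradient step. It starts from any $d_0$ with $\delta_k(d_0)>0$; in [2], this vector is at least as good as the Cauchy point.

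> **Algorithm 3.1: the safeguard** [2, Algorithm 3.1]
>
> The parameters are $\theta>0$, $\hat\zeta>0$ and $\mu,\omega\in(0,1)$. For $j=0,1,\dots$
>
> a. Let $q_j$ be a global minimizer of $m_k$ on the line $\mathbb R d_j$.
>
> b. Return $p_k=q_j$ if
> $$\|\nabla m_k(q_j)\|\le\min\{\theta,\|q_j\|\}\,\|g_k\|. \tag{3.1}$$
>
> c. Otherwise set $d_{j+1}=q_j-\zeta_j\nabla m_k(q_j)$, where $\zeta_j$ is the first of $\hat\zeta,\omega\hat\zeta,\omega^2\hat\zeta,\dots$ for which
> $$m_k(d_{j+1})\le m_k(q_j)-\mu\zeta_j\|\nabla m_k(q_j)\|^2. \tag{3.2}$$

The procedure never increases the model, so $\delta_k(p_k)>0$ in both branches of Algorithm 2.1. We first check that it returns a step.

**PROPOSITION 3.1.** *If $g_k\ne0$, Algorithm 3.1 stops after finitely many passes.*

*Proof.* The set $\Omega=\{p: m_k(p)\le m_k(d_0)\}$ is compact, contains every $q_j$, and excludes $0$. Hence the right-hand side of (3.1) is at least some $a>0$ independent of $j$, and $\|\nabla m_k(q_j)\|>a$ whenever Step c is reached. Since $\nabla m_k$ is uniformly continuous on bounded sets,

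$$m_k(p-\zeta\nabla m_k(p))=m_k(p)-\zeta\|\nabla m_k(p)\|^2+o(\zeta)\qquad(\zeta\downarrow0),$$

uniformly for $p\in\Omega$. Choose $\bar\zeta>0$ so that the remainder is at most $(1-\mu)a^2\zeta$ for $0<\zeta\le\bar\zeta$. Every such stepsize passes (3.2), so the backtracking ends with $\zeta_j\ge\min\{\hat\zeta,\omega\bar\zeta\}$. Each execution of Step c thus lowers $m_k$ by at least $\mu a^2\min\{\hat\zeta,\omega\bar\zeta\}$. As $m_k$ is bounded below, this happens only finitely often. □

The same argument applies to any backtracking rule whose initial stepsizes and reduction factors stay away from zero.

Since the returned step minimizes $m_k$ on its own line, it satisfies the hypothesis of the next lemma.

**LEMMA 3.2.** *If*

$$m_k(p)\le\min\{m_k(p/2),\,m_k(-p/2)\}, \tag{3.3}$$

*then $\delta_k(p)\ge\sigma_k\|p\|^3/18$.*

*Proof.* For every $p$,

$$3\,\delta_k(p/2)+\delta_k(-p/2)=\delta_k(p)+\frac16\sigma_k\|p\|^3. \tag{3.4}$$

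Indeed, on the left the linear, quadratic and cubic terms of $\delta_k(p)$ are multiplied by $\frac32-\frac12=1$, $\frac34+\frac14=1$ and $\frac38+\frac18=\frac12$, respectively. By (3.3), the left-hand side is at most $4\delta_k(p)$. □

## 4. Worst-case iteration complexity

We can now prove the theorem of [2], with explicit constants.

**PROPOSITION 4.1.** *Run Algorithm 2.1 with $\epsilon\in(0,1]$. Suppose that $f(x_k)\ge f_{low}$ for all $k$, and that*

(i) *$f$ is twice continuously differentiable on $\mathbb R^n$;*

(ii) *$g$ has Lipschitz constant $\mathcal K\ge1$ on an open convex set containing the iterates;*

(iii) *$\|H(x)-H(x_k)\|\le L\|x-x_k\|$ for every $k$ and every $x\in[x_k,x_k+p_k]$;*

(iv) *$\|(H(x_k)-B_k)p_k\|\le C\|p_k\|^2$ for every $k$;*

(v) *$\sigma_k\ge\sigma_{min}>0$ for every $k$.*

*Define*

$$M=L+C,\qquad \sigma_{max}=\max\{\sigma_0,3\gamma_2M\},\qquad A=\mathcal K+M+\sigma_{max},\qquad \kappa=\min\Big\{\alpha,\frac{\sigma_{min}}{144A^{3/2}}\Big\},$$

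*and let $\ell$ be the least positive integer with $\gamma_1^\ell\sigma_{min}>\sigma_{max}$. Then an iterate with $\|g_k\|\le\epsilon$ is reached after at most*

$$\ell\left(1+\frac{f(x_0)-f_{low}}{\eta_1\kappa}\,\epsilon^{-3/2}\right) \tag{4.1}$$

*iterations, counting both accepted and rejected steps.*

*Proof.* At iteration $k$, put $r=\|p_k\|$ and $e(t)=g(x_k+tp_k)-g_k-tB_kp_k$. Then $e(0)=0$. By (iii) and (iv), the derivative $e'(t)=(H(x_k+tp_k)-B_k)p_k$ has norm at most $Mr^2$ on $[0,1]$. Hence

$$\|e(t)\|\le Mr^2,\qquad 0\le t\le1. \tag{4.2}$$

*Any $\ell$ consecutive iterations contain an accepted step.* By (4.2),

$$f(x_k+p_k)-m_k(p_k)=\int_0^1p_k^Te(t)\,dt-\frac{\sigma_k}{3}r^3\le\Big(M-\frac{\sigma_k}{3}\Big)r^3 .$$

If $\sigma_k\ge3M$, this gives $\rho_k(p_k)\ge1$ and so $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le3\gamma_2M$. Thus $\sigma_k\le\sigma_{max}$ throughout. The claim follows, because $\ell$ consecutive rejections would raise the parameter to at least $\gamma_1^\ell\sigma_{min}>\sigma_{max}$.

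*An accepted step with $\delta_k(p_k)<\kappa\epsilon^{3/2}$ ends the run.* Since $\kappa\le\alpha$, Step 2 shows that such a step came from Algorithm 3.1. Lemma 3.2 and (v) give $r^3<18\kappa\epsilon^{3/2}/\sigma_{min}$, and therefore $r<\frac12\sqrt{\epsilon/A}\le\frac12$. By (2.2),

$$g_{k+1}=\nabla m_k(p_k)+e(1)-\sigma_krp_k .$$

Apply (3.1) and (4.2), and then the bound $\|g_k\|\le\|g_{k+1}\|+\mathcal Kr$ from (ii):

$$\|g_{k+1}\|\le r\|g_k\|+(M+\sigma_{max})r^2\le r\|g_{k+1}\|+Ar^2\le\frac12\|g_{k+1}\|+\frac\epsilon4 . \tag{4.3}$$

So $\|g_{k+1}\|\le\epsilon/2$, as claimed.

Now suppose that at least $N\ge1$ iterations are executed. By the first claim, the first $N-1$ of them contain at least $\lfloor (N-1)/\ell\rfloor$ accepted steps. None of these ends the run, so by the second claim each lowers $f$ by at least $\eta_1\kappa\epsilon^{3/2}$. Rejected steps leave $f$ unchanged. Hence

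$$\Big\lfloor\frac{N-1}{\ell}\Big\rfloor\,\eta_1\kappa\epsilon^{3/2}\le f(x_0)-f_{low},$$

and (4.1) follows from $N\le\ell\,(1+\lfloor (N-1)/\ell\rfloor)$. □

With the constants in the assumptions independent of $\epsilon$, as usual, (4.1) is $\mathcal O(\epsilon^{-3/2})$. For $\epsilon>1$, the same proof with the threshold $\kappa$ in place of $\kappa\epsilon^{3/2}$ gives the value of (4.1) at $\epsilon=1$.

The second claim also yields the sufficient reduction property of [2, Proposition 3.4]. Under (i)–(v) and for $\epsilon\le1$, every accepted step with $\|g_{k+1}\|>\epsilon$ has $\delta_k(p_k)\ge\kappa\epsilon^{3/2}$.

## 5. Comparison with earlier proofs

**The original argument**

The proof in [2] starts from the conditions

$$g_k^Tp_k+p_k^TB_kp_k+\sigma_k\|p_k\|^3=0,\qquad p_k^TB_kp_k+\sigma_k\|p_k\|^3\ge0, \tag{5.1}$$

which [5, Lemma 4.1] provides for subspace minimizers. It converts them into a cubic model reduction by [5, Lemma 4.2]. It then takes the inequality $\|p_k\|\ge\nu\|g_{k+1}\|^{1/2}$ from [5, Lemma 5.2] and concludes by [5, Theorem 2.2]. The step-length inequality rests on the upper bound for $\sigma_k$ in [4], and counting the rejected steps calls for [5, Theorem 2.1]. Lemma 3.2 and the proof in Section 4 replace this whole chain. There are two substantive savings.

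First, conditions (5.1) and the two lemmas about them give way to identity (3.4), which we have not seen used for this purpose. The price is the constant $1/18$ instead of $1/6$. In exchange, exact line minimization becomes unnecessary. Step a of Algorithm 3.1 could start from $q=d_j$ and replace $q$ by $q/2$ or $-q/2$ as long as this strictly lowers the model. That loop is finite, since otherwise $q\to0$ while $m_k(q)\le m_k(d_j)<m_k(0)$. Its output satisfies (3.3) and $m_k(q)\le m_k(d_j)$, which is all that Propositions 3.1 and 4.1 use from Step a. A different relaxation of (5.1), by inequalities on derivatives, appears in [7].

Second, the new gradient is estimated only after a step already known to be short. The step-length lemmas [5, Lemma 5.2] and [1, Lemma 4.1] treat steps of every length. For the relative residual test $\|\nabla m_k(p_k)\|\le\theta\min\{1,\|p_k\|\}\|g_k\|$, they need $\theta<1$ and carry a factor $1-\theta$. In (4.3) the bound $r\le1/2$ does this work. Consequently the test (3.1) is covered for every $\theta>0$, and (4.1) does not depend on $\theta$.

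**Other short analyses**

The shortest related proofs that we know are those of Birgin, Gardenghi, Martínez, Santos and Toint [3], Dussault [8], and Dussault and Orban [9]. The approach of [3] is extended to approximate Hessians and relative residuals in [1]. These methods put the quadratic model in the denominator of the acceptance ratio, so that any decrease of $m_k$ gives a cubic lower bound on that denominator. Other methods test for a cubic decrease of $f$ directly [7, 10].

All of these change the acceptance rule, and all impose a residual condition on every step. They therefore do not cover Algorithm 2.1. Identity (3.4) obtains the cubic lower bound almost as cheaply, without changing the algorithm.

**Ideas retained**

The underlying mechanism is that of [12]: the reduction is cubic in the step length, while the new gradient is quadratic in it. Integrating the gradient error to estimate $f$ is also found there. The bound on $\sigma_k$ by overestimation follows [4], and the exchange of $\|g_k\|$ for $\|g_{k+1}\|$ in (4.3) follows [5, Lemma 5.2]. Runs of rejections are bounded as in [9, Theorem 2.4]. Separating steps at a length of order $\sqrt\epsilon$ is familiar from the fixed-radius trust-region analysis due to Ye; see [6]. Proposition 3.1 is the finite termination statement of [2, Proposition 3.3], with the standard Armijo argument written out.
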